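# An Ohm's law for anytime economic dispatch over anonymous weight-balanced digraphs

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An anytime algorithm for economic dispatch keeps the allocation feasible and never raises its cost. Cherukuri and Cortés gave a differential inclusion with this property on strongly connected, weight-balanced digraphs. We determine what remains of this guarantee when information travels one hop per round. We consider deterministic algorithms for anonymous units, with unlimited memory and messages, that must work on all such digraphs with weighted degrees at most one. Marginal costs lie in $[-\Gamma,\Gamma]$, and generation ranges have a known minimum length. Suppose an algorithm is always feasible and never exceeds the initial cost by more than $\eta$ per unit. We prove that, on every network with rational weights, the power it moves in $T$ rounds is the Laplacian of a potential whose oscillation is at most $T\eta/\Gamma$. In particular, an anytime algorithm never moves. This impossibility extends to real weights and to Lipschitz continuous-time dynamics. The bound is sharp instance by instance, including its constant. For strongly convex costs with Lipschitz derivatives, one strategy that broadcasts two numbers per round reaches a vanishing neighborhood of the optimizer in $1+o(1)$ times the minimum number of rounds as $\eta\to0$.**

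## I. Introduction

Generators that apply the iterates of a distributed optimization algorithm need those iterates to meet the load and respect the generation limits. They also need assurance that running the algorithm will not make matters worse. Cherukuri and Cortés [1] obtained both properties for the economic dispatch (ED) problem with the dynamics

$$\dot P\in-\mathsf L\,\partial f^\epsilon(P).\tag{1}$$

Here $\mathsf L$ is the Laplacian of a weight-balanced digraph and $f^\epsilon$ is the cost augmented by an exact penalty. The dynamics needs neither identifiers nor two-way links. However, it specifies the subgradients only implicitly, whereas an implementation must compute them from messages already received. Our aim is to decide whether any such algorithm can retain the anytime property and, if not, to find the exact price of approximating it.

*Literature review:* Center-free algorithms [2] are anytime in the absence of generation limits. Over undirected graphs, constraints can be maintained along the execution with barrier functions [3], auxiliary allocation variables [4], or safe gradient flows [5]. Over weight-balanced digraphs, the algorithm in [6] gives up the anytime property in exchange for arbitrary initial allocations. Recent discrete-time Laplacian schemes preserve the load but enforce the limits only approximately. The work [7] asks for a sharper description of the resulting trade-off between constraint tightness, step size, and penalty weight. Lower bounds for decentralized optimization, such as [8], concern worst-case instances and place no requirement on the transient. We are not aware of a published lower bound that quantifies the cost of the anytime property.

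Our proofs use several established ideas. Indistinguishability through graph coverings goes back to Angluin [9], see also [10]. It is used in [11] to rule out averaging in anonymous broadcast networks, an obstruction that weight balance removes. The flux representation of conservation laws in one-dimensional lattices [12] is a precursor of our Laplacian representation. Section V uses a propagation estimate of Lieb–Robinson type [13]. Our algorithm combines constraint tightening, distributed bisection [14], and accounts similar to the energy tanks of passivity-based control [15].

*Statement of contributions:* We study deterministic algorithms for anonymous units that must work on every network in the class defined in Section III. Our first contribution is a converse to the Laplacian design of [1]. On networks with rational weights, every algorithm that maintains feasibility satisfies $P(T)=P(0)-\mathsf Lu$ for a locally computed potential $u$. If the algorithm never exceeds the initial cost by more than $\eta$ per unit, then

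$$\max_iu_i-\min_iu_i\le T\eta/\Gamma .$$

The tolerance thus acts as a voltage. For symmetric weights, moving an amount $x$ of power between two units takes at least $\Gamma Rx/\eta$ rounds, where $R$ is their effective resistance.

Our second contribution shows that exact anytime algorithms remain motionless in richer models. These allow real weights, link-specific messages, or globally Lipschitz continuous-time dynamics with any finite number of auxiliary states.

Our third contribution is the PLAN AND TRANSFER strategy. It is feasible and respects the tolerance on every instance. For strongly convex costs with Lipschitz derivatives, it attains the lower bound up to a factor $1+o(1)$ as $\eta\to0$. As a consequence, exact convergence on all such instances is compatible with time-varying tolerances $\eta_t$ if and only if $t\eta_t\to\infty$.

*Organization:* Section II fixes notation and Section III defines the model. Section IV proves the speed limit, and Section V treats the richer models. Section VI presents the matching algorithm. Section VII gives examples and Section VIII concludes.

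## II. Preliminaries

We write $\mathbf 1$ for the vector of ones, $\mathbf 1_I$ for the indicator vector of a set $I$, and $[x]^+=\max\{0,x\}$. The oscillation of $u\in\mathbb R^n$ is $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$. Double braces denote multisets.

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E,\mathsf A)$ be a weighted digraph without self-loops on $n\ge2$ vertices. If $a_{ij}>0$, we say that $i$ *hears* $j$ with weight $a_{ij}$ and write $j\in N_{\rm out}(i)$. The degree of $i$ is $d_i=\sum_ja_{ij}$, and $\mathsf L=\operatorname{diag}(d)-\mathsf A$. The digraph is *weight-balanced* if $\mathbf 1^\top\mathsf L=0$, that is, if each $j$ is heard with total weight $d_j$. A weight-balanced digraph is a disjoint union of strongly connected, weight-balanced digraphs.

Suppose $\mathcal G$ is strongly connected and weight-balanced, with $d_i\le1$ for all $i$. Then $\mathsf W=I_n-\mathsf L$ and $\mathsf M=I_n-\frac12\mathsf L$ are doubly stochastic. Since $\mathsf M$ is primitive, there are $C,c>0$ such that

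$$\big\|\mathsf M^s-\tfrac1n\mathbf 1\mathbf 1^\top\big\|_\infty\le Ce^{-cs},\qquad s\ge0.\tag{2}$$

### B. The voltage norm

For such a digraph and $\mathbf 1^\top\delta=0$, the equation $\mathsf Lu=\delta$ has a solution, unique up to adding a multiple of $\mathbf 1$. Hence

$$\|\delta\|_{\mathsf L}=\operatorname{osc}(u),\qquad\text{where }\mathsf Lu=\delta,$$

defines a norm on the vectors with zero sum. If $\mathsf L$ is symmetric, then $\|\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}}\|_{\mathsf L}$ is the effective resistance between $a$ and $b$ for the conductances $a_{ij}$.

## III. Problem statement

Fix constants $\Gamma,w>0$, known to all units. An *instance* consists of a strongly connected, weight-balanced digraph with degrees at most one, together with data $\theta_i=(f_i,P_i^m,P_i^M,P_i^0)$ for each unit. The cost $f_i$ is convex and continuously differentiable, and

$$P_i^m\le P_i^0\le P_i^M,\qquad P_i^M-P_i^m\ge w,\qquad |f_i'|\le\Gamma\ \text{ on }[P_i^m,P_i^M].$$

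Marginal costs in any known interval of length $2\Gamma$ reduce to this case by subtracting a common linear term. The ED problem is

$$\text{minimize }f(P)=\sum_if_i(P_i)\quad\text{subject to}\quad\mathbf 1^\top P=\mathbf 1^\top P^0,\quad P^m\le P\le P^M.\tag{3}$$

An instance is *regular* if each $f_i$ is strongly convex with Lipschitz derivative. Its unique optimizer is then denoted by $P^*$.

The digraph is fixed, and communication is synchronous and reliable. Everything unit $i$ can know after $t$ rounds of broadcasts is contained in its *view*,

$$\nu_i(0)=\big(\theta_i,\{\!\{a_{ij}\}\!\}_{j\in N_{\rm out}(i)}\big),\qquad \nu_i(t+1)=\big(\nu_i(t),\{\!\{(a_{ij},\nu_j(t))\}\!\}_{j\in N_{\rm out}(i)}\big).$$

An *algorithm* is an arbitrary map from views $\nu_i(t)$ to outputs $P_i(t)$, with $P_i(0)=P_i^0$. We impose no continuity and no bound on memory, computation, or message size. The *displacement* of unit $i$ is $P_i(t)-P_i^0$.

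An algorithm is *feasible* if $P(t)$ satisfies the constraints in (3) for all $t$ on every instance. It has *tolerance* $\eta\ge0$ if, in addition,

$$f(P(t))\le f(P^0)+n\eta\tag{4}$$

for all $t$ on every instance. It is *anytime* if it is feasible and $f(P(t))$ is always nonincreasing. Anytime algorithms have tolerance zero.

*Remark 3.1: (Scope of the model):* Two restrictions are essential. First, the units have no identifiers. With identifiers, they could collect the whole instance, detect that it is complete, and switch to an optimizer simultaneously. Second, the guarantees must hold on digraphs. Units that know their links to be two-way can trade in pairs at no risk. Our bounds apply on undirected networks when the algorithm is also required to work on directed ones. •

## IV. A speed limit for distributed dispatch

Two kinds of unit play a special role, both with range $[0,w]$. A *full* unit has cost $-\Gamma x$ and starts at $w$. An *idle* unit has cost $\Gamma x$ and starts at $0$. Under a feasible algorithm, full units have nonpositive displacement and idle units have nonnegative displacement.

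Let $\mathcal R_T$ be the directed ring with weights one that consists of $T$ consecutive full units and $T$ consecutive idle units. Its initial allocation is optimal. Let $\Omega_T\ge0$ be the total displacement of its idle units at round $T$. The full units then have total displacement $-\Omega_T$, and the cost has increased by $2\Gamma\Omega_T$. The next result shows that this one number limits the algorithm on every network.

*Theorem 4.1: (Laplacian form and speed limit):* Consider a feasible algorithm and $T\ge1$. On every instance with rational weights, there is $u\in[-\Omega_T,0]^n$, with $u_j$ a function of $\nu_j(T-1)$, such that

$$P(T)=P^0-\mathsf Lu.\tag{5}$$

If (4) holds at round $T$ on $\mathcal R_T$, and in particular if the algorithm has tolerance $\eta$, then

$$\|P(T)-P^0\|_{\mathsf L}\le T\eta/\Gamma.\tag{6}$$

*Proof:* Let $\delta=P(T)-P^0$, and choose a positive integer $q$ such that all $qa_{ij}$ are integers. For each $I\subseteq\mathcal V$, we build a network containing units that cannot distinguish it from the given instance. All displacements below refer to round $T$.

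*Step 1: layers.* For each $c\in\{1,\dots,q\}$, create units $(i,k,c)$ for $i\in\mathcal V$ and $1\le k\le T+1$, and units $(i,0,c)$ for $i\in I$. Unit $(i,k,c)$ has data $\theta_i$. For $k\le T$, it hears $(j,k+1,c)$ with weight $a_{ij}$. Whatever layer $T+1$ hears, induction on $t$ gives

$$\nu_{(i,k,c)}(t)=\nu_i(t)\qquad\text{for }0\le t\le T-k.\tag{7}$$

Thus layer $0$ has total displacement $q\mathbf 1_I^\top\delta$.

*Step 2: pipes.* The units in layers $2,\dots,T+1$ are heard with the same total weight as in $\mathcal G$. Unit $(j,0,c)$ falls short by $d_j$, and unit $(j,1,c)$ falls short by $d_j-\sum_{i\in I}a_{ij}$. Whenever the $q$ units $(j,k,\cdot)$ each fall short by $r/q$, we attach $r$ pipes to them and say that these are *fed by $j$*.

A pipe is a chain of $2(T+1)$ units. Its first unit hears each of the $q$ units $(j,k,\cdot)$ with weight $1/q$. Every other unit hears its predecessor with weight one. The last $T+1$ units are full. The first $T+1$ units are either all full, giving a *plain* pipe, or all idle, giving a *mixed* pipe.

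The number of pipes fed by $j$ is

$$q\Big(d_j(\mathbf 1_I)_j+d_j-\sum_{i\in I}a_{ij}\Big)=q\big(d_j+(\mathbf 1_I^\top\mathsf L)_j\big).\tag{8}$$

Since $\mathsf L\mathbf 1=0$, there are $q\sum_jd_j$ pipes in total. Assign $qd_i$ of their last units to each $i\in\mathcal V$, and let every $(i,T+1,c)$ hear each of these with weight $1/q$.

The resulting digraph is weight-balanced with degrees at most one. Each of its components is therefore an instance. Hence all generation limits hold and all displacements sum to zero.

*Step 3: displacements.* Up to round $T$, the last unit of a pipe has the same view as a unit in a ring of full units with weights one. Layers $1,\dots,T+1$ hear only higher layers and these last units. Their total displacement is thus a number $C$ that depends neither on $I$ nor on the kinds of the pipes.

By (7), the first unit of a pipe fed by $j$ receives the views $\nu_j(0),\dots,\nu_j(T-1)$, whether the pipe is attached to layer $0$ or to layer $1$. The total displacement of the pipe therefore depends only on $\nu_j(T-1)$ and on its kind. Call it $u_j$ for a plain pipe and $u_j'$ for a mixed pipe. A plain pipe contains only full units, so $u_j\le0$.

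In a mixed pipe, the idle units contribute a nonnegative amount. The next $T$ units have the same views at round $T$ as the full units of $\mathcal R_T$, so they contribute $-\Omega_T$. The last unit contributes zero, because no unit can move in a ring of full units. Hence $u_j'\ge-\Omega_T$.

*Step 4: the load condition.* Take $I=\emptyset$ and change one pipe fed by $j$ from plain to mixed. No displacement outside this pipe changes, and the total remains zero. Therefore $u_j=u_j'\in[-\Omega_T,0]$.

Now let all pipes be plain. By (8), the load condition reads

$$C+q\,d^\top u+q\,\mathbf 1_I^\top(\delta+\mathsf Lu)=0\qquad\text{for every }I\subseteq\mathcal V.$$

Subtracting the equation for $I=\emptyset$ from the one for $I=\{i\}$ gives (5). Finally, (4) on $\mathcal R_T$ says that $2\Gamma\Omega_T\le2T\eta$, which gives (6). ■

*Corollary 4.2: (Gain is at most $T$ times the tolerance):* On every instance with rational weights, an algorithm with tolerance $\eta$ satisfies

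$$f(P^0)-f(P(T))\le nT\eta .$$

An anytime algorithm satisfies $P(T)=P^0$ for all $T$.

*Proof:* Since $|(\mathsf Lu)_i|\le d_i\operatorname{osc}(u)\le T\eta/\Gamma$, the cost of each unit changes by at most $T\eta$. The second claim is (6) with $\eta=0$. ■

The factor $n$ in (4) is necessary for convergence. If the total cost increase were bounded by a constant $E$ on all instances, Theorem 4.1 would give $\|P(T)-P^0\|_{\mathsf L}\le E/(2\Gamma)$ for all $T$.

## V. Anytime dispatch in richer models

Here we show that the impossibility in Corollary 4.2 does not depend on rational weights, broadcast communication, or discrete time.

Let $\mathcal G$ be strongly connected and weight-balanced, with real weights. Let $\mathcal G^N$ be the weight-balanced digraph on $\mathcal V\times\mathbb Z_N$ in which $(i,k)$ hears $(j,k+1)$ with weight $a_{ij}$. Then $\mathcal G^1=\mathcal G$, and $(i,k)$ has the same incoming and outgoing links as $i$. A coordination law without identifiers or global information therefore gives both units the same update rule. We write it as

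$$s_{i,k}(t+1)\ \text{ or }\ \dot s_{i,k}(t)=F_i\big(t,\theta_{i,k},s_{i,k},(\theta_{j,k+1},s_{j,k+1})_{j\in N_{\rm out}(i)}\big).\tag{9}$$

The initial state depends on $i$ and $\theta_{i,k}$, and the generated power is one component of the state. The maps $F_i$ may depend on $i$ arbitrarily, which allows link-specific messages and knowledge of the outgoing weights.

In discrete time we assume nothing else. In continuous time, we assume that the states are finite-dimensional and that, for each choice of data, $F_i$ is continuous and globally Lipschitz in the states, uniformly on bounded time intervals.

*Theorem 5.1: (Anytime laws are motionless):* Fix a time $T>0$. Suppose that, for all $N$ and all data, the allocation produced by (9) on $\mathcal G^N$ at time $T$ is feasible and costs no more than the initial one. Then $P(T)=P^0$ on $\mathcal G$, for all data. In discrete time, the hypothesis is only needed for $N=3T+1$.

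*Proof:* Fix data $\theta_i$ on $\mathcal G$ and let $\delta=P(T)-P^0$. We consider assignments in which each $(i,k)$ is full, idle, or *genuine*, meaning that it has data $\theta_i$. If all units are genuine, then $(i,k)$ has displacement $\delta_i$. If all units are full or idle, then no unit moves, because every other feasible allocation costs more.

We first bound the influence of distant data. Suppose two assignments agree at $(i,k)$ and on layers $k+1,\dots,k+r$. We claim that the outputs of $(i,k)$ at time $T$ differ by at most some $\tau_r$, independent of $N$, with $r\tau_r\to0$.

In discrete time, $\tau_r=0$ for $r\ge T$. In continuous time, only finitely many data occur, so there is a common Lipschitz constant $\Lambda$ in the maximum norm. Gronwall's inequality bounds all states on $[0,T]$ by a constant $B$ independent of $N$. Let $D_r(t)$ be the largest state difference over all such pairs of assignments and all $(i,k)$. Then $D_0\le2B$ and $D_r(t)\le\Lambda\int_0^tD_{r-1}(s)\,ds$. Hence $\tau_r=2B(\Lambda T)^r/r!$ works.

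Now let $N=3r+1$. For $I\subseteq\mathcal V$ and $\chi\in\{\text{full},\text{idle}\}$, consider the following assignment:

- layers $1,\dots,r$ and the units $(i,0)$ with $i\in I$ are genuine;
- layers $r+1,\dots,2r$ are full;
- all other units are of kind $\chi$.

Layers $1,\dots,2r$ do not depend on $I$ or $\chi$. By the claim, the genuine units have total displacement

$$C_r+\mathbf 1_I^\top\delta+O(r\tau_r),$$

where $C_r$ is independent of $I$ and $\chi$.

If $\chi$ is full, feasibility makes this total nonnegative. If $\chi$ is idle, the total is at most the negative of the displacement of layers $r+1,\dots,2r$. That displacement is $O(r\tau_r)$, since layers $r+1,\dots,3r$ agree with an assignment of full and idle units only.

Thus $|C_r+\mathbf 1_I^\top\delta|=O(r\tau_r)$ for every $I$. Comparing $I=\{i\}$ with $I=\emptyset$ gives $\delta_i=O(r\tau_r)$. Let $r\to\infty$, or take $r=T$ in discrete time. ■

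In particular, knowing an upper bound $\bar n$ on the network size does not let an anytime algorithm move while $(3T+1)n\le\bar n$.

*Remark 5.2: (Comparison with the Laplacian-nonsmooth-gradient dynamics):* Theorem 5.1 does not contradict [1]. Along a directed chain with weights one, (1) reads $\dot P_i=\zeta_{i+1}-\zeta_i$, with $\zeta\in\partial f^\epsilon(P)$. Units that remain at a limit must select $\zeta_i=\zeta_{i+1}$, so a price crosses an arbitrarily long saturated chain instantaneously. Neither sampling nor Lipschitz regularization can preserve the anytime property while still making progress, even with auxiliary states. •

## VI. A distributed algorithm that attains the speed limit

Given $\eta>0$, define

$$\kappa=\lceil\log(1/\eta)\rceil,\qquad N=\lceil\eta^{-1/4}\rceil,\qquad\omega_1=\eta^{3/2},\qquad\gamma=\kappa^3\omega_1,\qquad\omega_2=\frac{\eta-\gamma}{2\Gamma}.$$

We take $\eta\le\eta_0$, where $\eta_0<1$ depends only on $\Gamma$ and $w$ and ensures that $\omega_1\le\omega_2\le w/2$. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ for a fixed instance. Their constants may depend on the instance, but the algorithm does not use them.

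### A. Algorithm rationale and informal description

Theorem 4.1 suggests solving $\mathsf Lv=P^0-P^*$ and applying a multiple of $v$ with oscillation $\eta/\Gamma$ in each round. The difficulty is that a unit cannot verify its estimate of $v$, because the network may be larger than it appears. The PLAN AND TRANSFER strategy therefore enforces feasibility and the tolerance by local rules that hold whatever the estimates are. It has three phases.

(i) *Phase 1 (planning):* The outputs stay at $P^0$. The units estimate potentials that lead to the optimizer and to an interior allocation.

(ii) *Phase 2 (warm-up):* Using the small amplitude $\omega_1$, the units move away from their limits while reducing the cost. They record the savings in local accounts.

(iii) *Phase 3 (cruise):* The units apply the planned potential with the full amplitude $\omega_2$. Any increase in a unit's cost must be covered by its account.

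### B. The PLAN strategy

Let AVG denote $N$ rounds of $x\leftarrow\mathsf Mx$ followed by $N$ rounds of max-consensus. Let $S_i(p)$ be the smallest maximizer of $px-f_i(x)$ over $[P_i^m,P_i^M]$.

> **Algorithm 1: PLAN**
>
> 1. Set $[p_-,p_+]=[-\Gamma,\Gamma]$ and repeat the following $N$ times. Let $p$ be the midpoint. Set $p_-=p$ if $\mathrm{AVG}(S(p)-P^0)\le0$, and $p_+=p$ otherwise.
> 2. Set $X=S(p_-)$ and $Z=P^m+\dfrac{\mathrm{AVG}(P^0-P^m)}{\mathrm{AVG}(P^M-P^m)}(P^M-P^m)$.
> 3. Compute $v=\frac12\sum_{s=0}^{N-1}\mathsf M^s(P^0-X)$ and $z=\frac12\sum_{s=0}^{N-1}\mathsf M^s(P^0-Z)$.
> 4. Estimate the largest and smallest entries of $v$ and $z$, each by $N$ rounds of max- or min-consensus. Subtract from each vector the midpoint of its two extremes. Set $\rho=\frac12\operatorname{osc}(v)+\eta$, using the estimated extremes.

Each unit uses its own copies of the scalars and stores only its own entry of each vector. The routine takes $O(N^2)$ rounds, and its length depends only on $\eta$.

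Define the feasible allocation

$$P^\circ=P^m+\frac{\mathbf 1^\top(P^0-P^m)}{\mathbf 1^\top(P^M-P^m)}(P^M-P^m).$$

If there is more than one feasible allocation, then $P^\circ$ lies strictly within all the limits.

*Lemma 6.1: (Correctness of* PLAN*):* On a regular instance and for small $\eta$, all units obtain $\rho=\|v\|_\infty+\eta$. Moreover, $z=O(1)$ and

$$P^0-\mathsf Lv=P^*+O(\eta^2),\quad P^0-\mathsf Lz=P^\circ+O(\eta^2),\quad\|v\|_\infty=\tfrac12\|P^*-P^0\|_{\mathsf L}+O(\eta^2).$$

*Proof:* For $N\ge n$, max- and min-consensus are exact. By (2), AVG then returns a common value within $O(e^{-cN})=O(\eta^2)$ of the average.

Each $S_i$ is nondecreasing and Lipschitz, with $S(-\Gamma)=P^m$ and $S(\Gamma)=P^M$. Hence $\xi(p)=\mathbf 1^\top(S(p)-P^0)$ has a zero $p^*\in[-\Gamma,\Gamma]$, and $P^*=S(p^*)$. The bisection maintains $\xi(p_-)\le O(\eta^2)$ and $\xi(p_+)\ge-O(\eta^2)$. It ends with $p_+-p_-=2^{1-N}\Gamma$, so $\xi(p_-)=O(\eta^2)$.

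By monotonicity, the entries of $X-P^*$ have a common sign. Thus $\|X-P^*\|_1=|\xi(p_-)|=O(\eta^2)$. Using (2) and $\mathbf 1^\top(P^0-P^*)=0$, we get

$$\mathsf Lv=(I_n-\mathsf M^N)(P^0-X)=P^0-P^*+O(\eta^2).$$

The same calculation applies to $z$, since $Z=P^\circ+O(\eta^2)$. After centering, $\|v\|_\infty=\frac12\|\mathsf Lv\|_{\mathsf L}$ and $\|z\|_\infty=\frac12\|\mathsf Lz\|_{\mathsf L}$, which gives the remaining claims. ■

### C. Algorithm: TRANSFER

We now count rounds from the end of PLAN. Let $t_1=\lceil\kappa^3\eta^{-1/2}\rceil$. The amplitude is $\omega(t)=\omega_1$ for $0\le t<t_1$ and $\omega(t)=\omega_2$ for $t\ge t_1$. The reference potential is $r(t)=\lambda_tv+\mu_tz$, where

$$\begin{aligned}\mu_t&=\omega_1(\kappa+t/\kappa^2),&\lambda_t&=\kappa\mu_t,&&0\le t\le t_1,\\ \mu_t&=\mu_{t_1},&\lambda_t&=\min\{1-\mu_{t_1},\ \lambda_{t-1}+\omega_2/\rho\},&&t>t_1.\end{aligned}$$

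Each unit splits its output into a part $y_i$ that it keeps and a part $u_i$ that it broadcasts. It also maintains an account $b_i$ and its cumulative potential $\phi_i$.

> **Algorithm 2: TRANSFER**
>
> *Initialize:* $y_i(-1)=P_i^0$, $b_i(-1)=\gamma$, $\phi_i(0)=0$, $\omega(-1)=0$.
>
> *In each round $t\ge0$, unit $i$ does the following.*
>
> 1. Set $E_i=f_i(y_i(t-1))+(\mathsf Mb(t-1))_i+\Gamma(\omega(t)-\omega(t-1))$.
> 2. Let $u_i(t)$ be the number $x$ closest to $r_i(t+1)-\phi_i(t)$ subject to
>
>    (a) $|x|\le\omega(t)$,
>
>    (b) $P_i^m+\omega(t)\le P_i(t)-x\le P_i^M-\omega(t)$,
>
>    (c) $f_i(P_i(t)-x)\le E_i$.
> 3. Set $y_i(t)=P_i(t)-u_i(t)$ and $b_i(t)=\min\{6\eta,\ E_i-f_i(y_i(t))\}$.
> 4. Broadcast $(u_i(t),b_i(t))$. Set $\phi_i(t+1)=\phi_i(t)+u_i(t)$ and $P_i(t+1)=P_i(t)-(\mathsf Lu(t))_i$.

The next result requires neither regularity nor accurate estimates.

*Proposition 6.2: (Feasibility and tolerance):* PLAN AND TRANSFER is well defined, is feasible, and has tolerance $\eta$. Moreover, on every instance,

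$$f(P(t))\le f(P(s))+7n\eta\qquad\text{for all }s\le t.\tag{10}$$

*Proof:* We have $P(t+1)=y(t)+\mathsf Wu(t)$, and therefore

$$\|P(t+1)-y(t)\|_\infty\le\omega(t).\tag{11}$$

This also holds for $t=-1$. To see that step 2 is solvable, let $y$ be the projection of $y_i(t-1)$ onto $[P_i^m+\omega(t),P_i^M-\omega(t)]$. By induction, $|y-y_i(t-1)|\le\omega(t)-\omega(t-1)$ and $b(t-1)\ge0$. Hence $x=P_i(t)-y$ satisfies (a)–(c). These constraints thus define a nonempty compact interval, and (c) gives $b(t)\ge0$.

The generation limits follow from (b) and (11). The load condition follows from $\mathbf 1^\top\mathsf L=0$.

Since $\mathsf M$ is doubly stochastic, steps 1 and 3 show that

$$V(t)=f(y(t))+\mathbf 1^\top b(t)-n\Gamma\omega(t)$$

is nonincreasing. By (11) and $0\le b_i\le6\eta$,

$$V(t-1)-6n\eta\le f(P(t))\le V(t-1)+2n\Gamma\omega_2.$$

Now (4) follows from $V(-1)=f(P^0)+n\gamma$ and $\gamma+2\Gamma\omega_2=\eta$. Inequality (10) follows from $V(t-1)\le V(s-1)$. ■

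*Theorem 6.3: (Completion time):* On every regular instance with $P^0\ne P^*$, and for small $\eta$, PLAN AND TRANSFER satisfies $\|P(t)-P^*\|_\infty=O(\eta\log(1/\eta))$ at all times after a total of

$$\frac{\Gamma\,\|P^*-P^0\|_{\mathsf L}}{\eta}+O\big(\eta^{-1/2}\log^3(1/\eta)\big)\tag{12}$$

rounds, including those of PLAN.

*Proof:* We analyze the execution in which constraint (c) is omitted, and show that its accounts stay nonnegative. Constraint (c) then holds automatically, so this is also the actual execution. Write $D=P^*-P^0$ and $\Delta r(t)=r(t+1)-r(t)$.

*Step 1: the reference.* We have $\kappa\eta\le\mu_{t_1}\le2\kappa\eta$ and $\lambda_t+\mu_t\le1$. By Lemma 6.1,

$$R(t):=P^0-\mathsf Lr(t)=(1-\lambda_t-\mu_t)P^0+\lambda_tP^*+\mu_tP^\circ+O(\eta^2).\tag{13}$$

The point $P^\circ$ is strictly within the limits, and $\mu_t/\omega(t)\to\infty$ uniformly in $t$. Hence each $R_i(t)$ is at distance at least $4\omega(t)$ from both limits. Also, $\|\Delta r(t)\|_\infty=O(\omega_1/\kappa)\le\omega_1/2$ for $t<t_1$, and $\|\Delta r(t)\|_\infty\le\omega_2$ for $t\ge t_1$.

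*Step 2: tracking.* Let $e=\phi-r$, so that $P=R-\mathsf Le$. Take $t<t_1$. If $e_i(t+1)>0$, then $u_i(t)$ exceeds its desired value, so it equals the lower bound in (a) or in (b). In the first case,

$$e_i(t+1)=e_i(t)-\omega_1-\Delta r_i(t)\le e_i(t)-\omega_1/2.$$

In the second case,

$$e_i(t+1)=(\mathsf We(t))_i+R_i(t)-P_i^M+\omega_1-\Delta r_i(t)\le\|e(t)\|_\infty-\omega_1/2.$$

Negative entries are treated symmetrically. Hence $\|e(t+1)\|_\infty\le[\|e(t)\|_\infty-\omega_1/2]^+$.

Since $e(0)=O(\kappa^2\omega_1)$, the error stays of this order and vanishes within $O(\kappa^2)$ rounds, before $t_1$. Once $e(t)=0$, Step 1 shows that $\Delta r(t)$ satisfies (a) and (b). From then on, $u(t)=\Delta r(t)$ and $P(t)=R(t)$.

*Step 3: accounts during the warm-up.* Let $g_i(t)=f_i(y_i(t-1))-f_i(y_i(t))$, and let $\bar g(t)$ be the average of these numbers. For all $t$, componentwise,

$$b(t)\ge\min\{6\eta\mathbf 1,\ \mathsf Mb(t-1)+g(t)\}.\tag{14}$$

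For $t<t_1$, (a) and (11) give $\|g(t)\|_\infty\le2\Gamma\omega_1$. Define $\psi(-1)=0$ and $\psi(t)=\mathsf M\psi(t-1)+g(t)-\bar g(t)\mathbf 1$. By (2), $\psi(t)=O(\omega_1)$ in this range. Thus $m(t)=\min_i(b_i(t)-\psi_i(t))$ satisfies $m(-1)=\gamma$ and

$$m(t)\ge\min\{6\eta-O(\omega_1),\ m(t-1)+\bar g(t)\}.\tag{15}$$

Let $h(\mu)=\frac1nf\big(P^0+\mu(\kappa D+P^\circ-P^0)\big)$ and $\mu_{-1}=0$. By (13) and Step 2,

$$\tfrac1nf(y(t))=h(\mu_t)+O(\kappa^2\omega_1),\qquad-1\le t<t_1.$$

For $0\le\mu\le\mu_{t_1}$, the argument of $f$ in $h$ is within $O(\kappa^2\eta)$ of $P^0$. Since $\nabla f(P^0)^\top D\le f(P^*)-f(P^0)<0$, we have $h'\le-c_1\kappa$ on this interval, for some $c_1>0$ independent of $\eta$. The sums of $\bar g$ telescope, so iterating (15) gives

$$\min_ib_i(t)\ge\min\{6\eta,\ \gamma+c_1\kappa\mu_t\}-O(\kappa^2\omega_1),\qquad0\le t<t_1.$$

This is positive because $\gamma=\kappa^3\omega_1$. As $\kappa\mu_{t_1-1}/\eta\to\infty$, it also gives $b_i(t_1-1)\ge6\eta-o(\eta)$ for all $i$.

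*Step 4: accounts during the cruise.* Let $p^*$ be the price from the proof of Lemma 6.1. Set

$$\tilde f_i(x)=f_i(x)-p^*x,\qquad\tilde b(t)=b(t)-2p^*u(t),\qquad\sigma(t)=u(t)-u(t-1),$$

and define $\tilde g$ from $\tilde f$ as $g$ was defined from $f$. Note that $\|\tilde b-b\|_\infty\le\eta$. From $y(t)-y(t-1)=-\mathsf Lu(t-1)-\sigma(t)$ and $\mathsf M=I_n-\frac12\mathsf L$, we obtain

$$\mathsf Mb(t-1)+g(t)-2p^*u(t)=\mathsf M\tilde b(t-1)+\tilde g(t)-p^*\sigma(t).$$

By convexity and $|\tilde f_i'|\le2\Gamma$, each entry of $\tilde g(t)-p^*\sigma(t)$ is at least $-3\Gamma\|\sigma(t)\|_\infty-\ell_t$, where

$$\ell_t=\max_i\big[\tilde f_i'(y_i(t))\,(P_i(t)-P_i(t-1))\big]^+.$$

Thus (14) implies, for $t\ge t_1$,

$$\min_i\tilde b_i(t)\ge\min\Big\{5\eta,\ \min_i\tilde b_i(t-1)-3\Gamma\|\sigma(t)\|_\infty-\ell_t\Big\}.\tag{16}$$

We bound the two losses in (16). For $t\ge t_1$, $u(t)=(\lambda_{t+1}-\lambda_t)v$, and these coefficients are nonnegative and nonincreasing. Therefore

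$$3\Gamma\sum_{t\ge t_1}\|\sigma(t)\|_\infty\le3\Gamma(\omega_1+2\omega_2)\le3\eta+o(\eta).$$

Next, $\ell_{t_1}=O(\omega_1)$. For $t>t_1$,

$$P(t)-P(t-1)=(\lambda_t-\lambda_{t-1})(D+O(\eta^2)),\qquad y(t)=P^*-(1-\lambda_t)D+O(\kappa\eta).$$

Suppose $D_i>0$. Then $P_i^*>P_i^m$, so $\tilde f_i'(P_i^*)\le0$. Hence $\tilde f_i'(y_i(t))D_i$ can be positive only if $y_i(t)>P_i^*$. This requires $1-\lambda_t=O(\kappa\eta)$, and the product is then $O(\kappa\eta)$ because $f_i'$ is Lipschitz. The case $D_i<0$ is symmetric, and the product vanishes if $D_i=0$. The increments of $\lambda_t$ over these rounds sum to $O(\kappa\eta)$. Consequently,

$$\sum_{t\ge t_1}\ell_t=O(\omega_1+\kappa^2\eta^2)=o(\eta).$$

Step 3 and (16) now give $\tilde b_i(t)\ge2\eta-o(\eta)$. Hence $b_i(t)\ge\eta-o(\eta)>0$ for all $i$ and all $t\ge t_1$.

*Step 5: arrival.* For $t\ge t_1+\rho/\omega_2$, we have $\lambda_t=1-\mu_{t_1}$. By (13), $P(t)=P^*+O(\kappa\eta)$. Lemma 6.1 gives

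$$\frac{\rho}{\omega_2}=\frac{\Gamma\|D\|_{\mathsf L}+O(\eta)}{\eta-\gamma}=\frac{\Gamma\|D\|_{\mathsf L}}{\eta}+O(\kappa^3\eta^{-1/2}).$$

Adding $t_1$ and the $O(\eta^{-1/2})$ rounds of PLAN yields (12). ■

### D. Optimal round complexity

We can now match the two bounds on each instance.

*Theorem 6.4: (Ohm's law for economic dispatch):* Fix a regular instance with rational weights and $P^0\ne P^*$. Let $T_\eta$ be the first round at which any algorithm with tolerance $\eta$ can achieve $\|P(t)-P^*\|_\infty\le\sqrt\eta$. Then, as $\eta\to0$,

$$T_\eta=\frac{\Gamma\,\|P^*-P^0\|_{\mathsf L}}{\eta}+O\big(\eta^{-1/2}\log^3(1/\eta)\big).$$

PLAN AND TRANSFER attains this estimate on every such instance.

*Proof:* The upper bound follows from Proposition 6.2 and Theorem 6.3. For the lower bound, (6) and the equivalence of norms give $T_\eta\,\eta/\Gamma\ge\|P^*-P^0\|_{\mathsf L}-O(\sqrt\eta)$. ■

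One may prefer to measure the tolerance against every earlier cost, rather than only the initial one. The lower bound is then unchanged. By (10), running the strategy with $\eta/7$ meets this stronger requirement and is optimal within a factor $7+o(1)$.

*Corollary 6.5: (Tolerances compatible with exact convergence):* Let $\eta_t>0$ for $t\ge1$. There is a feasible algorithm that satisfies $f(P(t))\le f(P^0)+n\eta_t$ on all instances and converges to $P^*$ on all regular instances if and only if $t\eta_t\to\infty$.

*Proof:* If such an algorithm exists, (6) gives $\liminf_tt\eta_t\ge\Gamma\|P^*-P^0\|_{\mathsf L}$ for every regular instance with rational weights. The right-hand side is unbounded, as the examples in Section VII show.

Conversely, let $\eta_t'=\min\{\eta_t,\eta_0,t^{-1/2}\}$. At round $t$, output what PLAN AND TRANSFER with tolerance $\eta_t'$ would output at that round. This is a function of the view, and Proposition 6.2 gives feasibility and the cost bound. Since $\eta_t'\to0$ and $t\eta_t'\to\infty$, Theorem 6.3 gives convergence when $P^0\ne P^*$. When $P^0=P^*$, convergence follows from the cost bound and strong convexity. ■

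The algorithm in this last proof runs many copies of the strategy, so we make no claim about its message size.

## VII. Examples

Let $n$ be even, and give every unit the range $[0,w]$ and the cost $\frac\Gamma w(x-\frac w2)^2$. The first $n/2$ units start at $0$ and the others at $w$. The optimizer is $\frac w2\mathbf 1$.

*1) Undirected path:* Let all weights equal $1/2$. The net flow across the $k$th edge must be $\frac w2\min\{k,n-k\}$, and the potential drop is twice this flow. Summing gives $\|P^*-P^0\|_{\mathsf L}=wn^2/4$. Hence, as $\eta\to0$,

$$T_\eta\sim\frac{\Gamma wn^2}{4\eta}.$$

Although the diameter is $n-1$, neither momentum nor larger messages can remove the diffusive factor $n^2$.

*2) Directed ring:* Let all weights equal one. Consecutive potentials differ by $\pm w/2$, with constant sign on each half of the ring. Thus $\|P^*-P^0\|_{\mathsf L}=wn/4$ and $T_\eta\sim\Gamma wn/(4\eta)$. The ring has the same diameter as the path, yet completes the same dispatch $n$ times faster.

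## VIII. Conclusions

For anonymous units that must operate on arbitrary weight-balanced digraphs, exact anytime dispatch is incompatible with any progress, both in discrete time and under globally Lipschitz dynamics. With a cost tolerance $\eta$, the number of rounds needed on a regular instance with rational weights is asymptotically $\Gamma/\eta$ times the voltage norm of the required redispatch. One strategy with two-number messages attains this value on all such instances. The Laplacian structure used in [1] is therefore forced by feasibility in this model, and it suffices for optimal speed. Open questions include the size of the second-order term in Theorem 6.4, the exact constant when the tolerance refers to every earlier cost, and the corresponding law for several coupled resources.
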